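# How far the multi-walker chain travels from its query

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-walker chain (MWC) replaces the fixed restart node of a random walk by the most probable nodes of $K-1$ other walkers. Nothing then anchors the group to the query, and we ask how far it can go. Suppose first that each walker offers a single most probable node. For two walkers updated in turn, the critical continuation probability is the root $0.5437\ldots$ of $\alpha+\alpha^2+\alpha^3=1$. Below it, the walkers settle within a bounded distance of the query on every graph. Above it, they travel arbitrarily far on suitable weighted undirected graphs. With simultaneous updates the critical value is $(\sqrt5-1)/2$. For $K$ walkers updated in turn we prove escape when $\alpha+\alpha^2+\alpha^3/(K-1)>1$, which includes the default parameters. The converse remains open for $K\ge3$. Suppose next that each walker also offers the neighbors of that node. Consider a geometric graph with a smooth kernel of bandwidth $h\to0$, on $n$ points drawn from a smooth positive density $f$ in dimension $d\ge3$, with $nh^d\gg\log^3n$. The group typically never moves if $nh^{4d}\to0$, and it follows gradient descent of $\Delta f/f$ if $nh^{4d}\gg\log n$.

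**Keywords** Local community detection · Random walk · Multi-walker chain · Phase transition

## 1 Introduction

A local clustering method should describe the part of a network that surrounds a query node. Random walk with restart (RWR) does so by construction. If the walker continues with probability $\alpha$ and otherwise returns to the query, then at most $\alpha^r$ of its probability lies $r$ or more hops away.

The multi-walker chain of Bian, Ni, Cheng and Zhang [4] gives up this anchor. Its walkers restart at each other's most probable nodes, and the query enters only through the initial state. The argument in [4] is that the mutual pull holds the group in the cluster while letting it find the center. But walkers that follow each other may also leave together. In this paper we ask how far the group can travel. We study two of the rules that [4] proposes for choosing restart nodes.

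Under the first rule, each walker offers its most probable node. The group can move once $\alpha>1/2$, but sustained motion needs a larger value. We find the critical value exactly for two walkers and for simultaneous updates. Below it, MWC converges on every graph to RWR from a node at bounded distance from the query. For every $K$ we also construct weighted graphs that the group crosses as a traveling wave. The wave exists when $\alpha+\alpha^2+\alpha^3/(K-1)>1$. At the default setting $K=5$, $\alpha=0.6$, the left side is $1.014$.

Under the second rule, each walker also offers the neighbors of its most probable node. On smooth random geometric graphs in dimension at least three, we locate the sample size at which the group starts to move, up to a logarithmic factor. We also determine its path, which need not lead to a center.

## 2 Related work

*Walks with feedback* The convergence results of [4] either assume that the restart nodes recur periodically or give weak ergodicity. They do not locate the walkers. A later method lets the restart depend on the visiting history [3]. Generic asymptotic periodicity is known for irreducible Markov influence systems [5] and for families of piecewise contractions [7]. Those results give no distance bound that is uniform over graphs. Our confinement proof sums the inequalities that hold at each change of state, as in the energy argument of Goles and Olivos for symmetric threshold networks [8]. We replace symmetry by $\ell^1$ contraction and a first-passage estimate. We know of no earlier escape threshold for MWC.

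*Local clustering on geometric graphs* With a fixed seed, RWR has guarantees in terms of conductance [1] and of density clusters [9]. Graph Max Shift moves repeatedly to a neighbor of largest degree and recovers the basins of the density modes [2]. It is the closest earlier result to Theorem 3. The potential $\Delta f/f$ appears in the limit of the graph random walk [6], and Horn and Gottlieb proposed its minima as cluster centers under the name quantum clustering [10]. We show that MWC descends this potential without access to coordinates, and we determine when it fails to move.

## 3 The model

### 3.1 Preliminaries

Let $\mathbf W$ be the weight matrix of an undirected graph, $\mathbf P$ its row normalization, and $q$ the query. We write $\mathbf 1_v$ for the unit vector at node $v$. Fix $K\ge2$ and $0<\alpha<1$.

In Algorithm 1 of [4] the walkers are updated in turn. We number the updates $m=1,2,\dots$ and call them *steps*. The vector produced at step $m$ is

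$$\mathbf x_m=\alpha\mathbf P^\top\mathbf x_{m-K}+\frac{1-\alpha}{K-1}\sum_{j=1}^{K-1}\mathbf e_{m-j},\tag{1}$$

with $\mathbf x_m=\mathbf e_m=\mathbf 1_q$ for $m\le0$. We call this the *sequential* chain. Equations (2) and (3) of [4], read literally, update all walkers at once. The walkers then share one vector, which satisfies

$$\mathbf x_m=\alpha\mathbf P^\top\mathbf x_{m-1}+(1-\alpha)\mathbf e_{m-1}.\tag{2}$$

We call this the *simultaneous* chain. Both chains are run with exact updates and no cap on the number of steps.

### 3.2 The influential nodes

The *peak* $p_m$ is a node at which $\mathbf x_m$ is largest. Step $m$ is a *move* if $p_m\ne p_{m-1}$. Under the *peak rule*, $\mathbf e_m=\mathbf 1_{p_m}$. Under the *neighbor rule*, $\mathbf e_m$ is uniform on $p_m$ and its neighbors for $m\ge1$.

We break ties arbitrarily, whereas [4] keeps all tied nodes. The two conventions agree on every run without ties.

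**Proposition 1** *Under the peak rule, if $\alpha\max_{u,v}\mathbf P(u,v)<1-\alpha$, then neither chain ever moves.*

*Proof* Until the first move, $\mathbf x_m(q)\ge1-\alpha$, while every other entry is at most $\alpha\max\mathbf P(u,v)$. □

This covers all graphs when $\alpha<1/2$. It also covers unweighted graphs of minimum degree at least two when $\alpha<2/3$. In these cases the peak rule reproduces RWR exactly.

## 4 Escape thresholds for the peak rule

### 4.1 Confinement

**Theorem 1** *Use the peak rule. Put $\varepsilon=1-\alpha-\alpha^2-\alpha^3$ for the sequential chain with $K=2$, and $\varepsilon=1-\alpha-\alpha^2$ for the simultaneous chain. If $\varepsilon>0$, then on every graph the chain makes at most $1+4/\varepsilon$ moves, and every peak is within $1+4/\varepsilon$ hops of $q$.*

*Proof* See Appendix A.1. □

After the last move, the update is the RWR iteration. This identifies the two score vectors of [4].

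**Corollary 1** *Under the assumptions of Theorem 1, all walkers converge to the RWR vector of the final peak. In the limit, the mean-score equals this vector and the std-score is zero.*

### 4.2 Escape

**Theorem 2** *Use the peak rule. Suppose that $\alpha+\alpha^2+\alpha^3/(K-1)>1$ for the sequential chain, or that $\alpha+\alpha^2>1$ for the simultaneous chain. For every $L\ge4$ there are a connected weighted undirected graph and a query for which no ties occur and the peak settles at distance $L$ from the query.*

*Proof* See Appendix A.2. □

The limiting mean-score then gives probability at most $\alpha^{L/2}$ to the nodes within $L/2$ hops of the query. The graph is a path with exponentially growing weights and attached cliques. Probability placed on consecutive nodes at different times reaches a later node together, and there it outweighs the restart.

Theorems 1 and 2 give the critical values $0.5437\ldots$ for two sequential walkers and $(\sqrt5-1)/2$ for simultaneous updates. Five sequential walkers can escape for $\alpha>0.5944$. At the default parameters, the order of the updates therefore decides whether a distance bound exists.

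## 5 The neighbor rule on geometric graphs

### 5.1 Setting

Let $X_1,\dots,X_n$ be independent points with a bounded, positive, $C^5$ density $f$ on $\mathbb R^d$, $d\ge2$. Let $\eta$ be a radial $C^3$ probability density that vanishes for $|y|\ge1$ and has negative radial derivative for $0<|y|<1$. Set
$$\mathbf W(i,j)=\eta\big((X_i-X_j)/h\big),$$
including $i=j$, where $h\to0$ as $n\to\infty$. We identify nodes with points and run the sequential chain with the neighbor rule, for any fixed $K$ and $\alpha$.

Put $V=\Delta f/f$, and let $\gamma_q$ solve $\gamma_q'=-\nabla V(\gamma_q)$ with $\gamma_q(0)=q$.

Let $\eta_s$ be the $s$-fold convolution of $\eta$. Let $g_0$ be the indicator of the open unit ball, $g_s=\eta_s*g_0$, and $\sigma^2=\int y_1^2\eta$. Define

$$\kappa_s=-\frac{\Delta g_s(0)}d,\qquad \nu_s=\frac1d\sum_{i=1}^s\int(-y\cdot\nabla\eta_i)\,g_{s-i},\qquad c_*=\frac{\sigma^2\sum_{s\ge1}\alpha^s\nu_s}{\sum_{s\ge1}(2s+1)\alpha^s\kappa_s}.$$

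The constant $c_*$ is positive (Appendix A.3) and does not depend on $K$.

### 5.2 The moving regime

**Theorem 3** *Suppose that $nh^{4d}/\log n\to\infty$. Let $Q$ be a compact set whose flow lines exist up to time $t_0$. With probability tending to one, for all queries $q\in Q$ and all $m$ with $c_*h^4m/K\le t_0$,*

$$\left|p_m-\gamma_q(c_*h^4m/K)\right|\le C\left[h^2+\Big(\frac{\log n}{nh^{4d}}\Big)^{1/d}\right],$$

*where $C$ does not depend on $n$, $q$ or $m$. If $Q$ lies in the basin of a local minimum $z_*$ of $V$ with positive definite Hessian, the bound holds for all $m$.*

**Corollary 2** *In the last case, suppose that $nh^{5d}/\log n\to\infty$. Let $\boldsymbol\pi$ be the RWR vector with uniform restart on the nodes within distance $h$ of $z_*$. Then $\max_{q\in Q}\limsup_m\|\mathbf x_m-\boldsymbol\pi\|_1\to0$ in probability.*

*Proof* See Appendix A.4 for both statements. □

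Corollary 2 proves, in this setting, the insensitivity to the query that was observed in [4]. For a Gaussian density, $V$ is a convex quadratic and the group goes to the mean.

Heavy tails behave differently. For the planar Cauchy density $f\propto(1+|z|^2)^{-3/2}$ we have $V=9u-15u^2$, where $u=1/(1+|z|^2)$. Every flow line starting in $|z|^2>7/3$ goes to infinity, and this region has probability $\sqrt{3/10}>1/2$. Thus, given any bounded set, most queries drive the group out of it when $n$ is large, although the data form a single cluster.

### 5.3 The frozen regime

For $d\ge3$ the condition in Theorem 3 is sharp up to the logarithm.

**Theorem 4** *Suppose that $d\ge3$, $nh^d/\log^3n\to\infty$ and $nh^{4d}\to0$. With probability tending to one, the chain started at $q=X_1$ never moves.*

*Proof* See Appendix A.5. □

## 6 Conclusion

Mutual influence alone does not keep MWC near its query. Under the peak rule, two walkers or simultaneous walkers are confined below an explicit value of $\alpha$ and can escape above it. Under the neighbor rule, on sufficiently dense smooth geometric graphs, the group descends $\Delta f/f$.

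We have not determined the exact threshold for $K\ge3$ sequential walkers. We prove confinement for them only when $\alpha<1/2$. We also leave open the critical points themselves, and whether Theorem 1 holds when tied nodes share the restart.

## Appendix A

In A.1 and A.2 we put $B=\alpha/(1-\alpha)$ and $\mathbf y_m=\mathbf x_m/(1-\alpha)$. Other notation introduced in these two subsections is local to each.

### A.1 The Proof of Theorem 1

By Proposition 1 we may assume $\alpha\ge1/2$. Let $k=1$ for the simultaneous chain and $k=2$ for two walkers. For $m\ge1$,
$$\mathbf y_m=\mathbf 1_{p_{m-1}}+J_m,\qquad J_m=\alpha\mathbf P^\top\mathbf y_{m-k},\qquad\|J_m\|_1=B.$$
Since $\varepsilon>0$, we have $\alpha+\alpha^2<1$, $\alpha B<1$ and $B<1.62$. For $k=2$ we also have $B<1.2$ and $\alpha B<0.66$.

A move at step $b$ requires

$$J_b(p_b)\ge1+J_b(p_{b-1}).\tag{3}$$

The vector $J_b-\alpha\mathbf P^\top\mathbf 1_{p_{b-k-1}}$ is nonnegative with mass $\alpha B<1$. So (3) forces $\mathbf P(p_{b-k-1},p_b)>0$. Each new peak is therefore adjacent to an earlier one, and it suffices to count moves.

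Let $D_m=\mathbf y_{m+1}-\mathbf y_m$. Then $D_m=0$ for $m<0$, and $D_0=B(\mathbf P^\top\mathbf 1_q-\mathbf 1_q)$. For $m\ge1$,
$$D_m=\mathbf 1_{p_m}-\mathbf 1_{p_{m-1}}+E_m,\qquad E_m=J_{m+1}-J_m=\alpha\mathbf P^\top D_{m-k}.$$
Let $\theta_m=\|E_m^-\|_1$ be the mass of the negative part of $E_m$. Multiplication by $\mathbf P^\top$ does not increase the mass of a negative part.

Consider a move at step $b$ to node $w$, followed by the next move at step $b'=b+\ell$. Put $\theta=\theta_b$. Put $\theta'=\theta_{b+1}$ if $k=2$, and $\theta'=0$ if $k=1$. Define
$$r=E_b^-(w),\qquad T=1+\theta-r\ge1,\qquad\Psi_b=\theta+(1+\alpha)\theta',\qquad\Lambda=\mathbf y_b(w)-\mathbf y_{b'}(w).$$
If $r\le1$, then

$$D_b\ge(1-r)\mathbf 1_w-\boldsymbol\mu,\qquad\boldsymbol\mu\ge0,\quad\boldsymbol\mu(w)=0,\quad\|\boldsymbol\mu\|_1=T.\tag{4}$$

Consequently, for $s\ge1$ and indices below $b'+k$,

$$\theta_{b+sk}\le\alpha^sT,\qquad\text{and}\qquad\theta_{b+1+2s}\le\alpha^s\theta'\ \text{ if }k=2.\tag{5}$$

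**Lemma 1** *Suppose that $\theta+\theta'\le1$. Put $c=r+\theta'+\alpha T-1$ and $\Psi^*=\alpha\theta'+(\alpha^2+\dots+\alpha^{k+1})T$.*

(i) *If $\ell\le k$, then $r+\theta'\ge(3-B)/2$.*

(ii) *If $\ell>k$, then $\Lambda+\Psi_{b'}-\Psi_b\le-\varepsilon+(Bc-\Psi^*)_+$.*

*Proof* (i) By (3), $J_b(w)\ge1$ and $J_{b'}(w)\le(B-1)/2$. Their difference is $-\sum_{j<\ell}E_{b+j}(w)\le r+\theta'$.

(ii) Let $t=\lfloor(\ell-1)/k\rfloor\ge1$ and $G_t=\sum_{s=0}^t\alpha^s\mathbf P^s(w,w)$. Splitting at the first visit to $w$ gives
$$\sum_{s=0}^t\alpha^s\mathbf P^s(z,w)\le\alpha G_{t-1}\qquad(z\ne w).$$
We have $\Lambda=-\sum_{j<\ell}D_{b+j}(w)$, and $D_{b+j}=\alpha\mathbf P^\top D_{b+j-k}$ for $0<j<\ell$. Hence (4) gives
$$\Lambda\le-(1-r-\theta')G_t+\alpha TG_{t-1}\le cG_{t-1}\le c+c_+B(1-\alpha^{t-1}).$$

Next, (5) gives $\Psi_{b'}\le\alpha^{t-1}\Psi^*$. This is immediate when $\ell=kt+1$. In the remaining case $k=2$, $\ell=2t+2$, it follows from
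$$\Psi_{b'}\le\alpha^{t+1}T+(1+\alpha)\alpha^{t+1}\theta'$$
and $\alpha(1+\alpha)<1$. Finally, direct substitution gives $c+\Psi^*-\Psi_b=-\varepsilon T$. Combining these three relations proves (ii). □

*Proof of Theorem 1* At the first move, the formula for $D_0$ gives $\theta+\theta'\le\alpha B$. Hence $\Psi\le1$ there, since for $k=2$ we have $(1+\alpha)\alpha B=(\alpha^2+\alpha^3)/(1-\alpha)<1$.

*Case $k=2$.* We claim that $\theta+\theta'\le\alpha B$ at every move. If this holds at $b$, then Lemma 1(i) gives $\ell\ge3$, because $\alpha B<0.9<(3-B)/2$. By (5), the corresponding sum at $b'$ is at most
$$\alpha\theta'+\alpha^2T\le\alpha^2B+\alpha^2=\alpha B.$$
This proves the claim. It follows that $c\le\theta+\theta'+\alpha-1\le B-1$, and so $Bc<0.24<\alpha^2+\alpha^3\le\Psi^*$. The error term in Lemma 1(ii) vanishes.

*Case $k=1$.* Suppose that $\theta\le1$. If $\ell\ge2$, then $\theta_{b'}\le\alpha^2(\theta+1)$. If $\ell=1$, then (5) and Lemma 1(i) give $\theta_{b'}\le\alpha(\theta+(B-1)/2)$. Both bounds increase in $\theta$ with slope at most $\alpha$. At $\theta=1-\alpha^2$ both are at most $1-\alpha^2$, because $\alpha<1-\alpha^2$ and $B(B-1)/2<0.51<1-\alpha^2$.

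By induction, at the $i$th move we have $(\theta-1+\alpha^2)_+\le\alpha^{i+1}$, and in particular $\theta\le1$. Since
$$Bc-\Psi^*=B(r-1+\alpha^2T)\le B(\theta-1+\alpha^2),$$
the error terms in Lemma 1(ii) sum to at most $B\alpha^2/(1-\alpha)<B$. When $\ell=1$, (4) and (5) give directly
$$\Lambda+\Psi_{b'}-\Psi_b\le r-1+\alpha T-\theta=-(1-\alpha)T\le-\varepsilon.$$

In both cases, $\max\mathbf y_b=J_b(p_b)\in[1,B]$ at every move, and $\Lambda\ge\max\mathbf y_b-\max\mathbf y_{b'}$. Summing over the first $M$ moves yields
$$(M-1)\varepsilon\le(B-1)+1+B<4.\qquad\square$$

### A.2 The Proof of Theorem 2

Take a path $q=0,1,\dots,L$, and give each path node its own clique of $M>2KB$ further nodes. We first use a directed transition matrix $\mathbf P_0$. It sends $0$ to $1$ with probability $a_0<1$, and $i$ to $i+1$ with probability $a<1$ for $1\le i<L$. The remaining probability at a path node goes uniformly to its clique. A clique node moves uniformly to the other members of its clique.

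While the peaks lie on the path, a clique node has $\mathbf y_m$-mass at most $B/M<1/(2K)$, so it cannot be a peak. We may therefore ignore the cliques.

Put $\delta=K-1$, $\beta=a\alpha$, $\beta_0=a_0\alpha$ and $c=a_0B$. For the sequential chain we choose the parameters as follows.

(A) If $\alpha+\alpha^2\le1$, take $a_0=a$ so close to $1$ that $\beta+\beta^2+\beta^3/\delta>1$.

(B) Otherwise take $(\sqrt5-1)/2<\beta<\min(\alpha,0.62)$ and $1<c<1.01$. Then $\beta_0=c(1-\alpha)<0.39$.

In both cases $1/2<\beta<0.62$, $\beta_0\le\beta$, $c>1$ and $\beta c\le1$.

Fix a history of peaks for which the whole restart at step $m$ is at $i\ge1$. Then $\mathbf y_m(i+1)-\mathbf y_m(i)$ is a polynomial in $a$ that is nonzero at $a=0$. We choose $a$ to avoid the finitely many roots that arise for $m\le2KL$.

**Lemma 2** *For the sequential chain with matrix $\mathbf P_0$, the peak is always unique. It moves to $1,2,\dots,L$ at steps $b_1=1,b_2,\dots,b_L$ and at no other steps, and $K\le b_{i+1}-b_i\le2K-1$.*

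*Proof* For $1\le m\le K$ we have $\mathbf y_m(1)=c+(m-1)/\delta>1\ge\mathbf y_m(0)$, and the other path nodes have no mass. For $K<m\le2K$, up to the second move, only nodes $1$ and $2$ have mass. With $u=(2K-m)/\delta$,

$$\mathbf y_m(1)=1+\beta_0u,\qquad\mathbf y_m(2)=\beta(c+1-u).\tag{6}$$

Hence $K+2\le b_2\le2K$. Now let $i\ge2$ and assume the lemma up to step $b_i$. By induction on $j\le i$,

$$\mathbf y_m\text{ vanishes on the nodes below }j\text{ for }m\ge b_j+\delta,\tag{7}$$

as long as the peaks have not decreased.

*The peak stays at $i$ for $K$ steps.* For $b_i\le m\le b_i+\delta$ we have $p_{m-K}=i-1$. So for $v>i$,
$$\mathbf y_m(v)=\beta\mathbf y_{m-K}(v-1)<\beta\mathbf y_{m-K}(i-1)\le\mathbf y_m(i).$$
By (7), it remains to show that $g_i(m)=\mathbf y_m(i)-\mathbf y_m(i-1)$ stays positive. For $b_i\le m<b_i+\delta$, unroll the identity
$$\mathbf y_{m+1}-\mathbf y_m=\frac{\mathbf 1_{p_m}-\mathbf 1_{p_{m-\delta}}}\delta+\alpha\mathbf P_0^\top(\mathbf y_{m+1-K}-\mathbf y_{m-K}).$$
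The first term adds $2/\delta$ to $g_i$. The term from $sK$ steps earlier has at most one positive entry on the path, directly after at most one negative entry. Each has size at most $\beta^s/\delta$, so this term subtracts at most $\beta^s/\delta$.

Since $\beta/(1-\beta)<2$, the gap increases unless the initial term $\mathbf y_1-\mathbf y_0$ contributes. That term occurs only when $m=sK$, and it then lies on nodes $s$ and $s+1$. We show below that $b_3>3K$. Then $b_i>iK$ for $i\ge3$, so the initial term matters only for $i=2$ and $m=2K$.

In that case put $u'=(2K+1-b_2)/\delta$. We have
$$g_2(2K+1)=2u'-1+\beta(1+\beta_0).$$
In case (A) this is at least $2/\delta-1+\beta+\beta^2>0$. In case (B), (6) at step $b_2-1$ gives $u'>(2\beta-1)/(\beta+\beta_0)>0.23$, and the gap is again positive.

*The next move is to $i+1$.* From step $b_i+K$ until the next move, $p_{m-K}=i$. So node $i+1$ has more mass than every later node, and by (7) the peak is $i$ or $i+1$. These two do not tie, by the choice of $a$. If $i=L$, the peak stays forever.

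Suppose that $i<L$ and that no move occurs before $m=b_i+2K-1$. Then (7) gives $\mathbf y_m(i)=1$, while
$$\mathbf y_m(i+1)=\beta+\beta^2\mathbf y_{b_i-1}(i-1)\ge\beta+\beta^2+\beta^2\beta_0\,\mathbf y_{b_i-1-K}(i-2).$$
The index $b_i-1-K$ lies between $b_{i-1}-1$ and $b_{i-1}+\delta-1$, so the last entry is at least $1/\delta$. Thus $\mathbf y_m(i+1)>1$ in both (A) and (B), and the peak moves.

*The bound $b_3>3K$.* For $b_2+K\le m\le3K$, up to the third move,
$$g_3(m)=\beta g_2(m-K)-1\le\beta g_2(2K)-1.$$
Put $u=(2K-b_2)/\delta$. Then $g_2(2K)=2u-1+\beta(c+1)$, and (6) at step $b_2$ gives $(\beta+\beta_0)u<\beta(c+1)-1$. In case (A) it follows that
$$\beta g_2(2K)<\beta c-1+\beta^2(c+1)\le2\alpha B-1\le1.$$
In case (B) it follows that $u<0.41$ and $g_2(2K)<1.07$. In both cases $g_3(m)<0$. □

*Proof of Theorem 2* For the simultaneous chain take $a_0=a$ with $\beta+\beta^2>1$, avoiding ties as above. Then $p_1=1$. By induction, $\mathbf y_m$ vanishes below $p_{m-1}$, and $p_m\in\{p_{m-1},p_{m-1}+1\}$. If the peak moves to $i<L$ at step $b$ and stays at step $b+1$, then $\mathbf y_{b+2}(i)=1$ and $\mathbf y_{b+2}(i+1)\ge\beta+\beta^2$. So this chain also reaches $L$ and stays there.

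In both chains the largest entry exceeds all others by a margin that is bounded below uniformly in $m$. Now give the undirected edge from path node $i$ to its successor, or to a node $v$ of its clique, the weight $t^i\mathbf P_0(i,i+1)$ or $t^i\mathbf P_0(i,v)$. Give edges inside cliques the weight $t^{L+1}$. As $t\to\infty$, the transition matrix $\mathbf P$ tends to $\mathbf P_0$.

While the runs for $\mathbf P$ and $\mathbf P_0$ have the same earlier peaks, their vectors $\mathbf y_m$ differ by at most $B(1+B)\|\mathbf P-\mathbf P_0\|_\infty$ in $\ell^1$. For large $t$ this is below the margin, so all peaks agree. □

### A.3 Estimates for geometric graphs

The radial derivative of $\eta_s$ is negative for $0<|y|<s$. To see this, let $y$ lie on the positive first axis, and let $\bar w$ be the reflection of $w$ in the first coordinate. Then
$$\partial_1\eta_s(y)=\int_{w_1>0}\partial_1\eta(w)\,[\eta_{s-1}(y-w)-\eta_{s-1}(y-\bar w)]\,dw,$$
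and induction applies. The same formula shows that $g_s$ is radially nonincreasing. Integration by parts now gives $0<\nu_s\le s$ and $\kappa_1=0$. For $s\ge2$ it gives $0<\kappa_s\le C$ and $\Delta\eta_s(0)<0$.

Fix a compact set $\Omega$, and let $\Omega'$ be its closed unit neighborhood. Constants may depend on $f,\eta,\alpha,K,\Omega$. Put
$$N=nh^d,\qquad\xi=(\log n/N)^{1/2},\qquad\rho=(\log n/N)^{1/d}.$$
Under either theorem, $\xi\le\rho\to0$.

From now on we divide all coordinates by $h$. We write $Y_i=X_i/h$ and call a node *inner* if it lies in $\Omega/h$. Define
$$D(y)=\sum_i\eta(y-Y_i),\qquad\mathcal Tu(y)=\sum_i\frac{\eta(y-Y_i)\,u(Y_i)}{D(Y_i)}.$$
On the nodes, $\mathcal T$ agrees with $\mathbf P^\top$. Its deterministic counterpart is
$$\mathcal Au=\eta*(\omega u),\qquad\omega(y)=\frac{f(hy)}{f_h(hy)},\qquad f_h(z)=\int\eta(v)f(z+hv)\,dv.$$
On compact sets, Taylor's formula gives $f_h=f+\frac12\sigma^2h^2\Delta f+O(h^4)$ in $C^1$, and $f_h=f+O(h^2)$ in $C^3$. Hence on $\Omega'/h$,

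$$\omega=1+O(h^2),\quad\nabla\omega=b+O(h^5),\quad\nabla^3\omega=O(h^5),\quad b(y):=-\tfrac12\sigma^2h^3\nabla V(hy).\tag{8}$$

Let $v_d$ be the volume of the unit ball.

**Lemma 3** *The following hold with probability tending to one.*

(i) *Every unit ball contains at most $CN$ nodes, and every point of $\Omega'/h$ is within $C\rho$ of a node.*

(ii) *On $\Omega'/h$ we have $D(y)=Nf_h(hy)(1+O(\xi))$. Every inner node $p$ has $v_dNf(hp)(1+O(h^2+\xi))$ neighbors.*

(iii) *We have $\|(\mathcal T-\mathcal A)u\|_{C^2}\le C\xi$ when $u$ is the indicator of $\Omega'/h$, and when $u=\mathcal A^t[\chi(\cdot-p)]$ with $p$ inner, $\chi\in\{g_0,\eta\}$ and $0\le t\le h^{-1/2}$.*

*Proof* For (i), apply Chernoff's bound to the balls of radius $2$ about the nodes, and to a grid of cubes of side $C\rho$ covering $\Omega'/h$.

For (ii) and (iii), condition on the position of $p$. In (iii), first replace $D(Y_i)$ by $Nf_h(hY_i)$, which costs $O(\xi)$ by (i) and (ii). After normalization, each quantity at a fixed $y$ is a sum of independent terms of size $O(1/N)$, with total variance $O(1/N)$. Its mean is the stated value up to the stated error. By Bernstein's inequality, it deviates by at most $C\xi$ except with an arbitrarily small polynomial probability.

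Take a union bound over $p$, over $t$, and over a grid of points $y$ of mesh $1/n$. By (i) and $\eta\in C^3$, the normalized functions of $y$ have bounded Lipschitz constants. This extends the bounds off the grid. □

We work on this event from now on. For an inner node $p$, let $\mathbf e(p)$ be uniform on its neighborhood. For $s\ge1$ put
$$F_{s,p}=v_dNf(hp)\,\mathcal T^s\mathbf e(p),\qquad H_{s,p}=Nf(hp)\,\mathcal T^s\mathbf 1_p.$$

**Lemma 4** *The functions $F_{s,p}$ and $H_{s,p}$ are uniformly bounded in $C^3(\mathbb R^d)$. Moreover,*
$$\|F_{s,p}-g_s(\cdot-p)\|_{C^2}+\|H_{s,p}-\eta_s(\cdot-p)\|_{C^2}\le Cs^{10}(h^2+\xi),$$
$$\nabla F_{s,p}(p)=\nu_sb(p)+O\big(s^{10}(h^5+\xi)\big),\qquad\nabla H_{s,p}(p)=O\big(s^{10}(h^3+\xi)\big).$$

*Proof* On the nodes, $\mathcal Tu/D=\mathbf P(u/D)$. So $\mathcal T$ does not increase $\max|u/D|$. This maximum is $O(N^{-2})$ for $\mathbf e(p)$ and for $\mathcal T\mathbf 1_p=\eta(\cdot-p)/D(p)$. Lemma 3(i) then gives the $C^3$ bounds. These imply the other claims when $s>\min(h^{-1/2},\xi^{-1})$, so we assume $s\le\min(h^{-1/2},\xi^{-1})$.

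Take $p$ as the origin and let $\chi\in\{g_0,\eta\}$. All functions below are supported in $\Omega'/h$. On such functions, Lemma 3(iii) bounds the sup-norm of $\mathcal T$ by $1+O(h^2+\xi)$, and Lemma 3(i) and (ii) give $\|\mathcal Tu\|_{C^2}\le C\|u\|_\infty$. The identity
$$\mathcal T^s-\mathcal A^s=\sum_{t<s}\mathcal T^{s-1-t}(\mathcal T-\mathcal A)\mathcal A^t$$
therefore gives $\|\mathcal T^s\chi-\mathcal A^s\chi\|_{C^2}\le Cs\xi$. In the same way, (8) gives $\|\mathcal A^s\chi-\eta_s*\chi\|_{C^2}\le Csh^2$.

For the gradient, split $\omega$ into its even and odd parts about the origin. Let $\mathcal A_e$ be the operator built from the even part. Then $\mathcal A_e^s\chi$ is even, so its gradient at the origin is zero. By (8), the odd part of $\omega$ is $b(p)\cdot y+O(h^5(1+|y|)^3)$. Telescope $\mathcal A^s-\mathcal A_e^s$ as above, and replace the remaining operators by convolution with $\eta$. This gives
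$$\nabla\mathcal A^s\chi(0)=\sum_{i=1}^s\int\nabla\eta_i(-y)\,(b(p)\cdot y)\,(\eta_{s-i}*\chi)(y)\,dy+O(s^4h^5),$$
where $\eta_0*\chi=\chi$. By rotational symmetry the sum equals $\nu_sb(p)$ for $\chi=g_0$. It is $O(sh^3)$ for $\chi=\eta$. Finally, by Lemma 3(ii), $F_{s,p}$ and $H_{s,p}$ equal $\mathcal T^sg_0$ and $\mathcal T^{s-1}\eta$ up to constant factors $1+O(h^2+\xi)$. □

We have $p_m=q$ for $m\le K$, since $\mathcal T\mathbf 1_q$ has a strict maximum at $q$ and the restart is largest there. For $m>K$, define
$$G_m=v_dNf(hp_{m-1})\,\frac{\alpha}{1-\alpha}\,\mathcal T\mathbf x_{m-K}.$$
Unrolling (1) gives

$$G_m=\sum_{s\ge1}\frac{\alpha^s}{K-1}\sum_{\substack{1\le j<K\\ sK+j<m}}\frac{f(hp_{m-1})}{f(hp_{m-sK-j})}\,F_{s,p_{m-sK-j}}+R_m.\tag{9}$$

Here $R_m$ is a nonnegative combination of $H_{\tau-1,q}$ and $H_{\tau,q}$, where $\tau=\lceil m/K\rceil$. If the earlier peaks are inner, both coefficients are $O(\alpha^\tau)$, and the second is at least a positive constant times $\alpha^\tau$.

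**Lemma 5** *Let $m>K$. Suppose that all earlier peaks are inner and that consecutive ones are at most $h^2$ apart. Then $G_m$ is uniformly strongly concave on a ball of fixed radius about $p_{m-1}$. This ball contains $p_m$ and the maximizer $z_m$ of $G_m$. The peak $p_m$ maximizes $G_m$ among the nodes, and for $y$ in the ball,*

$$|p_m-z_m|\le C\rho,\qquad|z_m-y|\le C|\nabla G_m(y)|.\tag{10}$$

*Proof* By (9) and Lemma 4, $G_m$ is within $o(1)$ in $C^2(\mathbb R^d)$ of a nonnegative combination of the functions $g_s$ and $\eta_s$, centered at $p_{m-1}$. This combination is radially nonincreasing and has bounded third derivatives. Its Hessian at the center is uniformly negative definite, because it contains $\eta_\tau$ when $m<3K$ and $\alpha^2g_2$ when $m\ge3K$.

Hence $G_m$ is strongly concave on a small fixed ball, it is smaller than $G_m(p_{m-1})$ outside that ball, and $|z_m-p_{m-1}|=o(1)$. The restart term in (1) takes its largest value at every node of the ball. So $p_m$ maximizes $G_m$ among the nodes. Lemma 3(i) gives $G_m(p_m)\ge G_m(z_m)-C\rho^2$, and strong concavity gives (10). □

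### A.4 The Proof of Theorem 3

Here $\xi\le\rho=o(h^3)$. Choose $\Omega$ to contain a unit neighborhood of the relevant flow lines. Put
$$\kappa=\sum_{s\ge1}\alpha^s\kappa_s,\qquad\nu=\sum_{s\ge1}\alpha^s\nu_s,\qquad w_{sK+j}=\frac{\alpha^s\kappa_s}{(K-1)\kappa}\quad(s\ge1,\ 1\le j<K).$$
All other $w_l$ are zero. These weights form a probability distribution with exponential tails and mean
$$\mu=\frac K\kappa\sum_{s\ge1}\big(s+\tfrac12\big)\alpha^s\kappa_s.$$
Its support contains the coprime integers $2K+1$ and $3K+1$. Therefore
$$\frac{1-z}{1-\sum_lw_lz^l}=\sum_{i\ge0}a_iz^i$$
is analytic on a neighborhood of the closed unit disc. The coefficients $a_i$ decay exponentially and sum to $1/\mu$. With $\zeta_m=p_m-\sum_lw_lp_{m-l}$, we obtain

$$p_m-p_{m-1}=\sum_{i=0}^{m-1}a_i\zeta_{m-i}.\tag{11}$$

Assume the hypotheses of Lemma 5 at step $m$. Lemma 4 gives $|\nabla G_m(p_{m-1})|\le Ch^2$. So by (10),
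$$S:=h^3+\max_{l\le m}|p_l-p_{l-1}|\le Ch^2.$$
For $p=p_{m-sK-j}$ we have $|z_m-p|\le CsS$, and Lemma 4 gives
$$\nabla F_{s,p}(z_m)=\nu_sb(p_{m-1})-\kappa_s(z_m-p)+O\big(s^{11}(\rho+h^2S)\big).$$
The density ratio in (9) is $1+O(shS)$. Now substitute into $\nabla G_m(z_m)=0$. Removing $\nabla R_m$ and extending the sum to all $s,j$ costs $O(\lambda^m(h^3+|z_m-q|))$ for some constant $\lambda<1$. Thus

$$\zeta_m=\frac\nu\kappa\,b(p_{m-1})+O\big(\rho+h^2S+\lambda^m(h^3+|p_m-q|)\big).\tag{12}$$

The same estimate holds at all earlier steps, trivially so at the first $K$.

We next show that $S\le Ch^3$, with $C$ independent of $m$. Fix $m_0$. For $K<l\le\min(m,m_0)$, (10) with $y=q$ gives
$$|p_l-q|\le C\Big(h^3+\max_{i<l}|p_i-q|\Big).$$
Hence $|p_l-q|\le C(m_0)h^3$ at these steps. For $m_0<l\le m$, use $\lambda^l|p_l-q|\le l\lambda^lS$. If $m_0$ is a large enough constant, (11) and (12) give $S\le Ch^3+S/2$, as claimed.

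For small $h$ the steps are therefore at most $h^2$, and Lemma 5 continues to apply as long as the peaks are inner. Insert $S\le Ch^3$ into (11) and (12), and enlarge $\lambda<1$ if necessary. We obtain
$$p_m-p_{m-1}=\frac{\nu}{\kappa\mu}\,b(p_{m-1})+O(\rho+h^5+\lambda^mh^3).$$
In the original coordinates this reads

$$p_m=p_{m-1}-\frac{c_*h^4}K\Big[\nabla V(p_{m-1})+O\big(h^2+\rho h^{-3}+\lambda^m\big)\Big].\tag{13}$$

This is a perturbed Euler scheme for $\gamma_q$. The discrete Grönwall inequality bounds its error up to time $t_0$ by $C(h^2+\rho h^{-3})$, which is the stated bound. In particular the peaks remain in $\Omega$.

Suppose that $Q$ lies in the basin of $z_*$. After a fixed time, all flow lines from $Q$ remain well inside a ball about $z_*$ on which $V$ is strongly convex. There the Euler map contracts by a factor $1-c'h^4$ with $c'>0$. Both the peaks and the sampled flow line follow this map up to an error $O(h^4(h^2+\rho h^{-3}))$ per step. The bound therefore persists for all $m$. □

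*Proof of Corollary 2* For large $m$, Theorem 3 gives $|p_m-z_*|\le r_nh$, with a deterministic $r_n\to0$. By Markov's inequality, the shell $\big||z-z_*|-h\big|\le r_nh$ contains $o(N)$ nodes in probability. The ball of radius $h$ contains at least a constant times $N$ nodes. So $\mathbf e_m$ is within $o(1)$ in $\ell^1$ of the restart vector of $\boldsymbol\pi$. Since $\alpha\mathbf P^\top$ contracts $\ell^1$, the claim follows from (1). □

### A.5 The Proof of Theorem 4

Choose $\Omega$ so that $X_1\in\Omega$ with probability as close to one as desired, and use the rescaled coordinates. Suppose that $m>K$ and that all earlier peaks equal $q$. By (9) and Lemma 4,
$$|\nabla G_m(q)|\le C(h^3+\xi).$$
Since $G_m(p_m)\ge G_m(q)$, the strong concavity in Lemma 5 gives $|p_m-q|\le C(h^3+\xi)$, uniformly in $m$.

The expected number of other nodes within this distance of $q$ is at most
$$CN(h^3+\xi)^d\le C'\Big(nh^{4d}+N^{1-d/2}(\log n)^{d/2}\Big).$$
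This tends to zero, because $d\ge3$ and $N/\log^3n\to\infty$. If there is no such node, induction gives $p_m=q$ for all $m$. □
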